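# A Short Proof of Asymptotic Normality for Two-Step Distributed Subsampling in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Wang (2021) approximate the least squares estimator for $n$ observations held at $K$ sites by a two-step subsample of size $r$. A short proof is given of their main theorem, the $r^{-1/2}$ rate and conditional asymptotic normality of this approximation. The score is expanded at the pilot estimate, where its weighted terms are bounded by construction. One law of large numbers then identifies the covariance. In place of sixth moments, the proof uses i.i.d. errors with finite positive variance and a nondegenerate fixed design with bounded third moments. The rate requires a stochastically bounded pilot. Normality requires a consistent pilot, $K=o(n)$, and negligible rounding of the allocation sizes. The original treatment presupposes these requirements, and examples show that none can be omitted. The companion normality statement for arbitrary subsampling probabilities is shown to be false as printed, and is proved for $K=o(n)$ under stronger third-moment conditions.

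**Keywords:** Allocation sizes, Asymptotic normality, Distributed subsampling, Importance sampling, Pilot estimator

## 1. Introduction

When a data set is too large to analyze in full, a regression can be fitted to a small weighted subsample. Much work has gone into choosing the subsampling probabilities. Ma et al. (2015) studied probabilities based on leverage scores. Zhu (2016) took them proportional to the norm of the least squares gradient at a pilot estimate, and obtained error bounds. Wang et al. (2018) derived optimal probabilities for logistic regression from a central limit theorem, and Wang et al. (2022) extended that analysis to general target functions. For data held at several sites, Zhang and Wang (2021), cited below as ZW, optimized both the probabilities and the number of draws per site in the linear model. Yu et al. (2022) treated distributed Poisson subsampling, and Yuan et al. (2023) treated composite quantile regression.

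The main result of ZW, their Theorem 3, gives the convergence rate and limiting distribution of the two-step estimator. Its proof follows Wang et al. (2018). The score is expanded at the full-data estimator, Lindeberg's condition is checked through higher moments, and the covariance is corrected for the pilot. Later general results also rely on higher moments: Wang et al. (2022) assume a fourth moment of the score. The closest recent work is the stratified theory of Wang et al. (2026). It assumes more than two moments of the score and a positive-definite limiting covariance, and its pilot-based theorem has a fixed number of strata.

We give a shorter proof of ZW's theorem. It assumes i.i.d. errors with finite positive variance and a nondegenerate design with bounded third moments. For normality it also assumes what ZW presuppose: a consistent pilot, $K=o(n)$, and negligible rounding. The argument has three features. First, we expand the score at the pilot. The probabilities were built from the score at that point, so the weighted terms are bounded and Lindeberg's condition needs no moment estimate. Second, one elementary lemma replaces both ZW's covariance calculation for sums of least squares residuals and their perturbation bounds for the pilot. Third, that lemma supplies two steps missing from the original proof. ZW bound the between-site term only by $O_P(r^{-1})$, which is the order of the covariance itself, and they do not bound the covariance from below.

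The ingredients are classical. The variance formula for weighted sampling is due to Hansen and Hurwitz (1943). That sampling in proportion to magnitude gives bounded weighted terms is a basic fact of importance sampling (Kahn and Marshall, 1953). Expansion at a preliminary estimate is the device behind one-step estimators (van der Vaart, 1998, Section 5.7). The between-site term is the usual gain from stratification, which also appears in Wang et al. (2026). Our contribution is to combine these so that most of the calculation disappears.

Section 2 sets out the model and treats general probabilities. Section 3 states the main theorem. Section 4 gives examples concerning the assumptions, including a counterexample to the normality assertion in ZW's Theorem 1. Section 5 concludes, and the Appendix contains the proofs.

## 2. Distributed Subsampling Algorithm

The data $\mathcal F_n$ follow the model

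$$Y_{ik}=\beta^TX_{ik}+\epsilon_{ik},\qquad i=1,\dots,n_k,\quad k=1,\dots,K, \tag{2.1}$$

with $n=\sum_kn_k$. The covariates $X_{ik}\in\mathbb R^p$ are nonrandom with first component 1, so $\|X_{ik}\|\ge1$. The errors are independent copies of a variable $\epsilon$ with mean zero and variance $\sigma^2\in(0,\infty)$. The dimension $p$ is fixed, and $K$ may grow. We use the Euclidean norm for vectors and the Frobenius norm for matrices. The full-data estimator is

$$\hat\beta=\Gamma^{-1}\Psi,\qquad \Gamma=\frac1n\sum_{i,k}X_{ik}X_{ik}^T,\qquad \Psi=\frac1n\sum_{i,k}Y_{ik}X_{ik}.$$

For $b\in\mathbb R^p$, let $e_{ik}(b)=Y_{ik}-b^TX_{ik}$.

---

**Algorithm 1** General distributed subsampling (ZW)

- *Sampling.* Site $k$ makes $r_k\ge1$ draws with replacement, using probabilities $\pi_{ik}>0$ with $\sum_i\pi_{ik}=1$. Both $r_k$ and $\pi_{ik}$ may depend on the data. All draws are conditionally independent, and a star marks a drawn value.
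- *Estimation.* Return $\tilde\beta=\Gamma^{*-1}\Psi^*$, where

$$\Gamma^*=\sum_{k=1}^K\sum_{j=1}^{r_k}\frac{X^*_{jk}X^{*T}_{jk}}{nr_k\pi^*_{jk}},\qquad \Psi^*=\sum_{k=1}^K\sum_{j=1}^{r_k}\frac{Y^*_{jk}X^*_{jk}}{nr_k\pi^*_{jk}}.$$

---

In this section $r=\sum_kr_k$. All limits are taken as $n,r\to\infty$. We write $W=O_{P|\mathcal F_n}(a)$ if, for each $\delta>0$, some constant $\Delta$ satisfies $P(\|W\|\ge a\Delta\mid\mathcal F_n)<\delta$ with probability tending to one. Conditional convergence to $N(0,I)$ means that the conditional distribution function converges uniformly, in probability.

**Condition (C.1).** $\Gamma$ has a positive-definite limit.

**Condition (M).** $n^{-1}\sum_{i,k}\|X_{ik}\|^3=O(1)$.

Define

$$v_n=\frac1{n^2}\sum_{i,k}\frac{(Y_{ik}^2+\|X_{ik}\|^2)\|X_{ik}\|^2}{r_k\pi_{ik}},\qquad \ell_n=\frac1{n^3}\sum_{i,k}\frac{(|Y_{ik}|^3+\|X_{ik}\|^3)\|X_{ik}\|^3}{r_k^2\pi_{ik}^2}.$$

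**Theorem 1.** *Assume model (2.1), Condition (C.1), and $v_n=o_P(1)$.*

*(i) We have $\tilde\beta-\hat\beta=O_{P|\mathcal F_n}(v_n^{1/2})$.*

*(ii) If also (M) holds, $K/n\to0$, and $\ell_n=O_P(r^{-2})$, then $\Sigma^{-1/2}(\tilde\beta-\hat\beta)\xrightarrow{d}N(0,I)$ given $\mathcal F_n$, where*

$$\Sigma=\Gamma^{-1}\Phi\Gamma^{-1},\qquad \Phi=\frac1{n^2}\sum_{i,k}\frac{e_{ik}(\hat\beta)^2X_{ik}X_{ik}^T}{r_k\pi_{ik}}.$$

**Remark 1.** ZW's Condition (C.2) bounds $v_n$ by the order $\sum_kn_k^2/(n^2r_k)$, so part (i) gives the rate in their Theorem 1. Their Condition (C.3) asks only that the sums in $\ell_n$ be $o_P(1)$. Example 1 shows that this is too weak for normality. Part (ii) uses the order that $\ell_n$ has under uniform sampling with proportional allocation and bounded sixth moments. The main theorem does not depend on part (ii).

## 3. Optimal Subsampling and the Two-Step Estimator

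The products $r_k\pi_{ik}$ sum to $r$. By the Cauchy–Schwarz inequality, $\operatorname{tr}\Phi$ is therefore smallest when they are proportional to $|e_{ik}(\hat\beta)|\,\|X_{ik}\|$. This is ZW's Theorem 2. Their practical algorithm replaces $\hat\beta$ by a pilot and truncates the absolute residuals below at a fixed $c>0$.

---

**Algorithm 2** Two-step subsampling (ZW)

*Step 1.* Obtain a pilot estimate $\tilde\beta_0$, and compute

$$u_{ik}=\max\{|e_{ik}(\tilde\beta_0)|,c\}\|X_{ik}\|,\qquad U_k=\sum_iu_{ik},\qquad \pi_{ik}=\frac{u_{ik}}{U_k},\qquad \rho_k=\frac{rU_k}{\sum_lU_l}.$$

*Step 2.* Choose integers $r_k\ge\rho_k/2$ determined by $\mathcal F_n$ and $\tilde\beta_0$, for instance the positive integers nearest to the $\rho_k$. Run Algorithm 1 with fresh draws, and call its output $\breve\beta$.

---

ZW calculate as though $r_k=\rho_k$. The following condition covers that case for every $K$. It also covers rounding to the nearest positive integer when $K=o(r)$.

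**Condition (R).** $\sum_k|r_k-\rho_k|=o_P(r)$.

Put

$$V(b)=\left\{\frac1n\sum_{i,k}\max(|e_{ik}(b)|,c)\|X_{ik}\|\right\}\left\{\frac1n\sum_{i,k}\frac{e_{ik}(b)^2}{\max(|e_{ik}(b)|,c)}\frac{X_{ik}X_{ik}^T}{\|X_{ik}\|}\right\}. \tag{3.1}$$

The covariance matrix in ZW's theorem is $\Sigma_{opt}=r^{-1}\Gamma^{-1}V(\hat\beta)\Gamma^{-1}$.

**Theorem 2 (main theorem).** *Assume model (2.1) and Conditions (C.1) and (M).*

*(i) If $\tilde\beta_0=O_{P|\mathcal F_n}(1)$, then*

$$\breve\beta-\hat\beta=O_{P|\mathcal F_n}(r^{-1/2}). \tag{3.2}$$

*(ii) If $\tilde\beta_0-\hat\beta=o_P(1)$, $K/n\to0$, and (R) holds, then, given $\mathcal F_n$ and $\tilde\beta_0$,*

$$\Sigma_{opt}^{-1/2}(\breve\beta-\hat\beta)\xrightarrow{d}N(0,I). \tag{3.3}$$

ZW draw their pilot sample uniformly, taking $r_{0k}=[r_0/K]\ge1$ points at site $k$, where $[\cdot]$ denotes the nearest integer. We call the output of Algorithm 1 for this sample the *uniform pilot*. Their moment assumption is the following.

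**Condition (C.4).** $n^{-1}\sum_{i,k}Y_{ik}^6=O_P(1)$ and $n^{-1}\sum_{i,k}\|X_{ik}\|^6=O(1)$.

**Corollary 1 (ZW's Theorem 3).** *Assume model (2.1), Conditions (C.1), (C.4) and (R), and $K/n\to0$. Use the uniform pilot, with*

$$\max_k\frac{n_k}{nr_{0k}}\to0. \tag{3.4}$$

*Then (3.2) and (3.3) hold. If $K$ is fixed, or more generally if $\max_kn_k=O(n/K)$, then (3.4) follows from $r_0\to\infty$.*

**Remark 2.** These hypotheses make ZW's setting explicit. The condition $K/n\to0$ follows from their standing assumption $n_k\gg p$, read as $\min_kn_k\to\infty$. Their exact allocations satisfy (R). Their proof uses a bounded pilot in its display (A.22), and invokes $\tilde\beta_0-\hat\beta=O_P(r_0^{-1/2})$ before its display (A.30). Theorem 2 needs no rate for the pilot and no relation between $r$ and either $r_0$ or $n$.

**Remark 3.** The real numbers $\rho_k$ can also be used directly. Let site $k$ make $\lfloor\rho_k\rfloor$ draws and, independently, one more with probability $\rho_k-\lfloor\rho_k\rfloor$. Use $\rho_k$ for $r_k$ in the weights. Theorem 2 then holds without Condition (R), even if $K$ exceeds $r$. This is verified in the Appendix.

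## 4. Examples

Throughout this section, $\beta=0$, the errors are $\pm1$ with equal probabilities, and $c<1/2$. Except in Example 2(d), $p=1$ and $X_{ik}=1$.

**Example 1 (ZW's Theorem 1).** Take $K=1$, $r=m^2$ and $n=m^5$, with $m\to\infty$. Give $n/m$ fixed observations probability $1/(nm)$ each, and give the others probability $(1+1/m)/n$ each. Then

$$n^{-2}\sum_i\pi_i^{-1}\to2,\qquad n^{-3}\sum_i\pi_i^{-2}=m+O(1).$$

Thus $v_n=O(r^{-1})$ and $\ell_n=O(r^{-3/2})$, so all the hypotheses of ZW's Theorem 1 hold. Also $r\Sigma\to2$, $\Gamma^*\to1$ and $\sqrt r\hat\beta\to0$ in probability. Their conclusion would therefore imply $\sqrt r\Psi^*\xrightarrow{d}N(0,2)$ unconditionally.

A draw contributes $\pm1$ to $\sqrt r\Psi^*$ with probability $1/r$, and contributes $\pm1/(m+1)$ otherwise. The probability of any repeated index is at most $r^2/n\to0$, and distinct observations have independent signs. Hence

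$$Ee^{it\sqrt r\Psi^*}=\left\{\Big(1-\frac1r\Big)\cos\frac t{m+1}+\frac{\cos t}r\right\}^r+o(1)\longrightarrow\exp(-t^2/2+\cos t-1).$$

This limit is not normal.

**Example 2 (the hypotheses of Theorem 2).** In (a)–(c), allocations are rounded to the nearest positive integer, and $r\Sigma_{opt}\to1$ in probability.

(a) *Too many sites.* Take $K=n=o(r)$ and a consistent pilot. Then $\breve\beta=\hat\beta$, so (3.3) fails.

(b) *Non-negligible rounding.* Take equal sites, $K=o(n)$, $r=7K/5$, and a consistent pilot. The $\rho_k$ tend uniformly to $7/5$ in probability, and are rounded to 1. Formula (A.7) below gives limiting variance $7/5$ in (3.3).

(c) *An inconsistent pilot.* Let one site hold half of the data, and let the others share the rest equally. Take $r_0=K\to\infty$ with $K=o(\min(r,n))$. The uniform pilot is $\pm1/2+o_P(1)$. Asymptotically, half of the $u_{ik}$ are therefore $1/2$ and half are $3/2$. Apply (A.2) at $b=\hat\beta$. The ratios $e_{ik}(\hat\beta)/u_{ik}$ are bounded, and the calculation in (A.7)–(A.8) gives limiting variance $(2+2/3)/2=4/3$ in (3.3).

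(d) *An unbounded pilot.* Take $K=1$, $r_0=2$ and $X=(1,x)^T$. Let $x=1$ for half of the data, and $x=\pm r^{-2}$ for a quarter each. With probability bounded away from zero, the pilot has intercept 0 and slope $r^2$. Each later draw then has $x\ne1$ with probability $O(r^{-2})$. On this event $\Gamma^*$ is singular with probability tending to one, so $\breve\beta$ is not even defined.

## 5. Concluding Remarks

The proof of Theorem 2 rests on evaluating the score at the point used to construct the probabilities. This reduces the problem to a central limit theorem for bounded vectors. Under the assumptions of part (ii), it also gives the deterministic approximation (A.9) to $V(\hat\beta)$, in which the error distribution enters through a single scalar.

We have kept $p$ and $c$ fixed, and have assumed that all sites follow the same model. If the regression coefficients differ across sites, the between-site term need not vanish, and a stratified covariance such as that of Wang et al. (2026) is needed.

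## 6. Appendix

Let $E_*$ and $\operatorname{Cov}_*$ be conditional on the data and, in Algorithm 2, on the pilot. We first record five elementary facts.

*Consistency.* Under (C.1), $E\|\hat\beta-\beta\|^2=\sigma^2\operatorname{tr}(\Gamma^{-1})/n\to0$.

*Weighted sums.* For vectors or matrices $Z_{ik}$ fixed by the conditioning, the sum $\hat Z=\sum_{j,k}Z^*_{jk}/(nr_k\pi^*_{jk})$ has mean $n^{-1}\sum_{i,k}Z_{ik}$. Independence of the draws gives

$$E_*\|\hat Z-E_*\hat Z\|^2\le\frac1{n^2}\sum_{i,k}\frac{\|Z_{ik}\|^2}{r_k\pi_{ik}}. \tag{A.1}$$

If $E_*\|W\|^2=O_{P|\mathcal F_n}(1)$, then $W=O_{P|\mathcal F_n}(1)$, because $P(\|W\|\ge\Delta\mid\mathcal F_n)\le P(E_*\|W\|^2\ge\Delta\mid\mathcal F_n)+1/\Delta$.

*Expansion at any point.* Let $T(b)=\sqrt r\{(\Psi^*-\Gamma^*b)-(\Psi-\Gamma b)\}$. Since $\Psi=\Gamma\hat\beta$, every $b$ satisfies

$$\sqrt r(\Gamma^{*-1}\Psi^*-\hat\beta)=\Gamma^{*-1}\{T(b)+\sqrt r(\Gamma^*-\Gamma)(b-\hat\beta)\}. \tag{A.2}$$

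*Nondegeneracy.* Under (C.1) and (M), the eigenvalues of $D=n^{-1}\sum_{i,k}X_{ik}X_{ik}^T/\|X_{ik}\|$ stay bounded away from zero and infinity. Indeed, $\operatorname{tr}D\le\operatorname{tr}\Gamma$, and for unit vectors $a$ the Cauchy–Schwarz inequality gives

$$(a^T\Gamma a)^2\le(a^TDa)\,\frac1n\sum_{i,k}\|X_{ik}\|^3. \tag{A.3}$$

*The Lindeberg–Feller theorem* (van der Vaart, 1998, Proposition 2.27). Let $W$ be a finite sum of conditionally independent, centered vectors $W_j$. Suppose that $\operatorname{Cov}_*W=I+o_P(1)$ and that $\sum_jE_*[\|W_j\|^2\mathbf 1\{\|W_j\|>\eta\}]=o_P(1)$ for each $\eta>0$. Then $W+R\xrightarrow{d}N(0,I)$ conditionally, for any $R=o_P(1)$. To obtain this form, apply the ordinary theorem and Slutsky's lemma along subsequences on which the hypotheses for rational $\eta$, and $E_*\min(\|R\|,1)\to0$, hold almost surely.

**Lemma 1.** *Assume model (2.1), (C.1) and $K/n\to0$. Let $f$ be Lipschitz, and let $Z_{ik}$ be nonrandom scalars, vectors or matrices with $\|Z_{ik}\|\le\|X_{ik}\|$. For any random $b=\beta+o_P(1)$,*

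$$\frac1n\sum_k\Big\|\sum_i\{f(e_{ik}(b))-Ef(\epsilon)\}Z_{ik}\Big\|=o_P(1). \tag{A.4}$$

**Proof.** Let $L$ be the Lipschitz constant. Replacing $b$ by $\beta$ changes the left side by at most $L\|b-\beta\|\operatorname{tr}\Gamma=o_P(1)$. At $b=\beta$ the terms are independent and centered, with $\operatorname{Var}f(\epsilon)\le L^2\sigma^2$. The expectation of the left side is then at most

$$\frac{L\sigma}n\sum_k\Big(\sum_i\|X_{ik}\|^2\Big)^{1/2}\le L\sigma\Big(\frac{K\operatorname{tr}\Gamma}n\Big)^{1/2}\to0.\qquad\square$$

**Proof of Theorem 1.** (i) By (A.1), both $\Gamma^*-\Gamma$ and $\Psi^*-\Psi$ are $O_{P|\mathcal F_n}(v_n^{1/2})$. In particular, $\Gamma^{*-1}=\Gamma^{-1}+o_P(1)$. Now use (A.2) with $b=0$.

(ii) Write $T=T(\hat\beta)=\sum_{j,k}(\zeta_{jk}-m_k)$, where

$$\zeta_{jk}=\frac{\sqrt r\,e^*_{jk}(\hat\beta)X^*_{jk}}{nr_k\pi^*_{jk}},\qquad m_k=E_*\zeta_{jk}.$$

The assumption on $\ell_n$ gives $\Lambda:=\sum_{j,k}E_*\|\zeta_{jk}\|^3=O_P(r^{-1/2})$. Lemma 1, with $f(t)=|t|$ and $f(t)=t$, gives $\sum_{j,k}E_*\|\zeta_{jk}\|=O_P(\sqrt r)$ and $\sum_kr_k\|m_k\|=o_P(\sqrt r)$. By the Cauchy–Schwarz and Jensen inequalities,

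$$\operatorname{tr}(r\Phi)\le\Big(\Lambda\sum_{j,k}E_*\|\zeta_{jk}\|\Big)^{1/2}=O_P(1),\qquad \sum_kr_k\|m_k\|^2\le\Big(\Lambda\sum_kr_k\|m_k\|\Big)^{1/2}=o_P(1).$$

Hence $T=O_P(1)$ and $\operatorname{Cov}_*T=r\Phi+o_P(1)$. Since $\sum_{i,k}r_k\pi_{ik}=r$, Cauchy–Schwarz and Lemma 1 also give, uniformly over unit vectors $a$,

$$\{a^T(r\Phi)a\}^{1/2}\ge\frac1n\sum_{i,k}|e_{ik}(\hat\beta)|\frac{(a^TX_{ik})^2}{\|X_{ik}\|}=E|\epsilon|\,a^TDa+o_P(1).$$

Thus $A=(r\Sigma)^{-1/2}\Gamma^{-1}$ is $O_P(1)$, and (A.2) gives $\Sigma^{-1/2}(\tilde\beta-\hat\beta)=AT+o_P(1)$. Here $\operatorname{Cov}_*(AT)=I+o_P(1)$. The third absolute moments of the summands total at most $8\|A\|^3\Lambda=o_P(1)$, which implies Lindeberg's condition. $\square$

**Proof of Theorem 2.** Put $\bar u=n^{-1}\sum_kU_k$, and define

$$\xi_{ik}=\frac{e_{ik}(\tilde\beta_0)X_{ik}}{u_{ik}},\qquad \mu_k=\sum_i\pi_{ik}\xi_{ik},\qquad S_k=\sum_i\pi_{ik}\xi_{ik}\xi_{ik}^T.$$

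The definition of $u_{ik}$ gives $\|\xi_{ik}\|\le1$. The weights satisfy

$$\frac1{nr_k\pi_{ik}}=\frac{\rho_k}{r_k}\frac{\bar u}{ru_{ik}}\le\frac{2\bar u}{ru_{ik}}.$$

The centered score at the pilot is therefore

$$T:=T(\tilde\beta_0)=\frac{\bar u}{\sqrt r}\sum_k\frac{\rho_k}{r_k}\sum_{j=1}^{r_k}(\xi^*_{jk}-\mu_k). \tag{A.5}$$

This is a sum of conditionally independent, centered vectors, each of norm at most $4\bar u/\sqrt r$.

*Rate.* By the law of large numbers,

$$\bar u\le\frac1n\sum_{i,k}\epsilon_{ik}^2+(1+c+\|\tilde\beta_0-\beta\|)\operatorname{tr}\Gamma=O_{P|\mathcal F_n}(1).$$

Since $u_{ik}\ge c\|X_{ik}\|$, inequality (A.1) gives

$$E_*\|T\|^2\le2\bar u^2,\qquad rE_*\|\Gamma^*-\Gamma\|^2\le\frac{2\bar u}{cn}\sum_{i,k}\|X_{ik}\|^3.$$

So $T$ and $\sqrt r(\Gamma^*-\Gamma)$ are $O_{P|\mathcal F_n}(1)$, and $\Gamma^{*-1}=\Gamma^{-1}+o_P(1)$. Identity (A.2) at $b=\tilde\beta_0$ now proves (i). Under the assumptions of (ii), it gives

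$$\sqrt r(\breve\beta-\hat\beta)=\Gamma^{-1}T+o_P(1). \tag{A.6}$$

*Covariance.* From (A.5) and (3.1),

$$\operatorname{Cov}_*T=\frac{\bar u^2}r\sum_k\frac{\rho_k^2}{r_k}(S_k-\mu_k\mu_k^T),\qquad V(\tilde\beta_0)=\frac{\bar u^2}r\sum_k\rho_kS_k. \tag{A.7}$$

Because $\|\xi_{ik}\|\le1$, we have $\|S_k-\mu_k\mu_k^T\|\le1$ and $\|\mu_k\|^2\le\|\mu_k\|$. Also $\bar u\rho_k\mu_k/r=n^{-1}\sum_ie_{ik}(\tilde\beta_0)X_{ik}$. Hence

$$\|\operatorname{Cov}_*T-V(\tilde\beta_0)\|\le\frac{2\bar u^2}r\sum_k|r_k-\rho_k|+\frac{\bar u}n\sum_k\Big\|\sum_ie_{ik}(\tilde\beta_0)X_{ik}\Big\|=o_P(1), \tag{A.8}$$

by (R) and Lemma 1 with $f(t)=t$.

The functions $f_1(t)=\max(|t|,c)$ and $f_2(t)=t^2/f_1(t)$ are Lipschitz, with constants 1 and 2. Applying Lemma 1 to the two factors of (3.1) shows that, for any $b=\beta+o_P(1)$,

$$V(b)=\kappa\operatorname{tr}(D)\,D+o_P(1),\qquad \kappa=Ef_1(\epsilon)\,Ef_2(\epsilon)>0. \tag{A.9}$$

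This applies to both $\tilde\beta_0$ and $\hat\beta$. It follows that $\operatorname{Cov}_*T=V(\hat\beta)+o_P(1)$ and, by (A.3), that $V(\hat\beta)^{-1}=O_P(1)$.

*Normality.* The matrix $A=(r\Sigma_{opt})^{-1/2}\Gamma^{-1}$ is fixed by the data, is $O_P(1)$, and satisfies $AV(\hat\beta)A^T=I$. By (A.6),

$$\Sigma_{opt}^{-1/2}(\breve\beta-\hat\beta)=AT+o_P(1),\qquad \operatorname{Cov}_*(AT)=I+o_P(1).$$

Each summand of $AT$ has norm at most $4\|A\|\bar u/\sqrt r=o_P(1)$. The Lindeberg sum is therefore zero with probability tending to one, and (3.3) follows. $\square$

**Proof of Corollary 1.** Condition (C.4) implies (M). For the uniform pilot, (C.4) and (3.4) give

$$v_n\le\max_k\frac{n_k}{nr_{0k}}\cdot\frac1n\sum_{i,k}(Y_{ik}^2+\|X_{ik}\|^2)\|X_{ik}\|^2=o_P(1).$$

By Theorem 1(i), $\tilde\beta_0-\hat\beta=o_P(1)$, so both parts of Theorem 2 apply. The last assertion follows from $r_{0k}\ge r_0/(2K)$. $\square$

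**Proof of Remark 3.** Treat the optional draw at site $k$ as a draw multiplied by an independent Bernoulli variable with mean $q_k=\rho_k-\lfloor\rho_k\rfloor$. Weighted sums remain unbiased, and (A.1) holds with $\rho_k$ in place of $r_k$. The centered summands of $T$ have norm at most $2\bar u/\sqrt r$, and

$$\operatorname{Cov}_*T=V(\tilde\beta_0)-\frac{\bar u^2}r\sum_k(\lfloor\rho_k\rfloor+q_k^2)\mu_k\mu_k^T.$$

Since $\lfloor\rho_k\rfloor+q_k^2\le\rho_k$, the bound (A.8) holds without its first term. The rest of the proof of Theorem 2 is unchanged. $\square$

## References

Hansen, M. H., & Hurwitz, W. N. (1943). On the theory of sampling from finite populations. *Annals of Mathematical Statistics*, *14*, 333–362.

Kahn, H., & Marshall, A. W. (1953). Methods of reducing sample size in Monte Carlo computations. *Journal of the Operations Research Society of America*, *1*, 263–278.

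Ma, P., Mahoney, M. W., & Yu, B. (2015). A statistical perspective on algorithmic leveraging. *Journal of Machine Learning Research*, *16*, 861–911.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, D., Wang, H., & Hu, Q. (2026). Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.

Wang, H., Zhu, R., & Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association*, *113*, 829–844.

Wang, J., Zou, J., & Wang, H. (2022). Sampling with replacement vs Poisson sampling: a comparative study in optimal subsampling. arXiv:2205.08588.

Yu, J., Wang, H., Ai, M., & Zhang, H. (2022). Optimal distributed subsampling for maximum quasi-likelihood estimators with massive data. *Journal of the American Statistical Association*, *117*, 265–276.

Yuan, X., Zhou, S., & Wang, Y. (2023). Optimal subsampling algorithm for composite quantile regression with distributed data. arXiv:2301.02448.

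Zhang, H., & Wang, H. (2021). Distributed subdata selection for big data via sampling-based approach. *Computational Statistics & Data Analysis*, *153*, 107072.

Zhu, R. (2016). Gradient-based sampling: an adaptive importance sampling for least-squares. *Advances in Neural Information Processing Systems*, *29*. arXiv:1803.00841.
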